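# Highly Independent Hashing by Composing Masks and Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MaskHash heuristic of Pratap et al. (2020) XORs an index with a random mask, subtracts a random pivot, and concatenates the leading bits of several such results. We ask what happens when these steps are composed instead. We show that the leading bits of the composition converge to a fully random hash function, and we determine the rate. On $n$-bit words, $\Theta(n+\log(1/\varepsilon))$ rounds are necessary and sufficient for bias $\varepsilon$. For $\varepsilon$-almost $t$-wise independence, $O(n+t+\log(1/\varepsilon))$ rounds suffice, and this is tight whenever the hash value is at least as long as the index. We also show that XOR and subtraction of constants have a spectral gap independent of $n$ on the group they generate. Adding rotations gives almost $t$-wise independent permutations built from addition, rotation and XOR alone. As a consequence, masks and pivots give similarity preserving sketches for all sparse binary data, with no well-spreadness assumption.

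**Keywords:** Feature Hashing, Limited Independence, Add-Rotate-XOR, Mixing Time.

## 1. Introduction

Sketching algorithms for sparse binary data usually start from a random function or a random permutation of the $d$ feature indices. Both are expensive to sample and store when $d$ is large. Pratap et al. (2020) proposed two cheap substitutes. PivotHash compares an index with random *pivots* on a cycle, and it separates indices that are far apart. MaskHash first XORs the index with a random *mask*. They gave no guarantee for MaskHash, suggested masking as a stand-in for random permutations, and asked whether some use of masks could remove the need for well-spread indices.

**Composing instead of concatenating.** Both algorithms apply every step to the original index. But a mask followed by a pivot is a permutation of the machine word, so the output of one step can be fed to the next. We ask how random this composition becomes, and after how many steps.

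**Why the answer is not obvious.** Each operation is a translation in an abelian group, and the two interact only through borrows. A borrow typically travels a constant number of positions, and never towards the low-order bits. Moreover, $t$ words have about $2^{nt}$ joint states, so even a constant spectral gap would give only $O(nt)$ steps. We show that the costs of $n$ and $t$ add.

### 1.1. Our Contribution

Let $W_n=\{0,\dots,2^n-1\}$. Logarithms are to base 2.

**Definition 1.** *The* round *with mask $m$ and pivot $p$ is the permutation*
$$R_{m,p}(x)=\big((x\oplus m)-p\big)\bmod 2^n$$
*of $W_n$. The* chain *of length $r\ge1$ is $\Pi_r=R_{m_r,p_r}\circ\dots\circ R_{m_1,p_1}$, where all masks and pivots are independent and uniform in $W_n$. To hash $d\ge2$ indices into $\mathrm N=2^s\ge2$ buckets, put $\ell=\lceil\log d\rceil$ and $n=\ell+s+1$. Then* ChainHash *maps $x\in\{0,\dots,d-1\}$ to $\mathcal H_r(x)$, the top $s$ bits of $\Pi_r(x)$.*

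**Definition 2.** *A random function (permutation) is* $\varepsilon$-almost $t$-wise independent *if its values on any $t$ distinct inputs are within total variation distance $\varepsilon$ of those of a uniformly random function (permutation). A random function is* $\varepsilon$-biased *if the XOR $Z$ of any nonempty set of bits of its table of values satisfies $|\mathbb E(-1)^Z|\le\varepsilon$.*

Throughout, we write
$$\theta=\tfrac98,\qquad \rho=\tfrac{34}{35},\qquad \beta=\theta^n\rho^r .$$
Since $\theta\rho^5\le1$ and $\rho^{24}\le\frac12$, we have $\beta\le2^{-k}$ whenever $k\ge0$ and $r\ge5n+24k$.

**Theorem 3.** *The function $\mathcal H_r$ is $\beta$-biased. For every $t\le d$, it is $2^{t+2}\beta$-almost $t$-wise independent. In particular, it is $\varepsilon$-almost $t$-wise independent once*
$$r\ge5n+24\big(t+2+\log(1/\varepsilon)\big).$$

The next theorem gives matching lower bounds.

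**Theorem 4.** *Let $\varepsilon\le1/4$ and $2\le t\le d$. If $\mathcal H_r$ is $\varepsilon$-biased or $\varepsilon$-almost $t$-wise independent, then $r\ge(n-1)/8$ and $r\ge\log(1/\varepsilon)-1$. In the second case, also $r\ge(ts-1)/(2n)$.*

Thus bias $\varepsilon$ takes $\Theta(n+\log(1/\varepsilon))$ rounds. For $s\ge\ell$, almost $t$-wise independence takes $\Theta(n+t+\log(1/\varepsilon))$ rounds. If in addition $t\ge n+\log(1/\varepsilon)$, then ChainHash uses $O(ts)$ random bits, which is optimal up to a constant factor among all hash families.

Behind Theorem 3 is a statement about the group $G_n$ generated by all rounds.

**Theorem 5.** *(a) On any $t$ words, the values of $\Pi_r$ are within total variation distance $2^{t+2}\beta$ of those of a uniform element of $G_n$.*

*(b) In any finite-dimensional unitary representation of $G_n$, let $P$ be the orthogonal projection onto the invariant vectors. Then*
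$$\big\|\mathbb E[R_{m,p}]-P\big\|\le\sqrt{34/35}.$$

Elements of $G_n$ preserve congruence modulo every $2^j$, so a chain does not resemble a random permutation of the whole word. Rotations remove this obstacle.

**Theorem 6.** *Let $\tau$ rotate an $n$-bit word left by $b$ positions, where $1\le b<n/2$, and let $2\le t\le 2^n$.*

*(a) If $\Pi,\Pi',\Pi''$ are independent chains of length $5n+24(t+b+2)$, then $\Pi''\tau\,\Pi'\tau\,\Pi$ is a $5t^22^{-b}$-almost $t$-wise independent permutation.*

*(b) Let $\lambda=\lceil2\log t\rceil+6$, and suppose $\lambda\le n/4$. A composition of*
$$O\big(\lceil\lambda/b\rceil^2\,(nt+\log(1/\varepsilon))\big)$$
*independent maps $\tau\circ R_{m,p}$ is an $\varepsilon$-almost $t$-wise independent permutation. Moreover, each tuple of distinct outputs has probability within a factor $1\pm\varepsilon$ of uniform.*

Table 1: Ways of hashing $d$ indices into $\mathrm N$ buckets. Here $n=\Theta(\log(d\mathrm N))$, $\psi$ is the sparsity, and $k$ is the number of pivots.

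| Scheme | Main operations | Guarantee | Random bits |
|---|---|---|---|
| This work | XOR, subtraction | $\varepsilon$-biased | $O(n(n+\log\frac1\varepsilon))$ |
| This work | XOR, subtraction | $\varepsilon$-almost $t$-wise | $O(n(n+t+\log\frac1\varepsilon))$ |
| PivotHash | subtraction | separates well-spread indices | $O(\psi\log\psi\log d)$ |
| MaskHash | XOR, subtraction | heuristic | $O(k\log d)$ |
| BCS (Pratap et al., 2018) | table lookup | fully random | $d\log\mathrm N$ |
| Wegman and Carter (1981) | field multiplication | exactly $t$-wise | $O(nt)$ |

**Comparison with earlier work.** The group $G_n$ was studied by Grossman (1974) and by Pogorelov and Pudovkina (2018). Klyachko and Menshova (2012) described the functions expressible by addition and XOR. These results are algebraic. Our proof passes through a description of $G_n$, for which we claim no novelty.

Cryptanalysts have computed differential probabilities for a single addition (Lipmaa and Moriai, 2001) and for a single add-rotate-XOR step (Velichkov et al., 2011). Convergence to limited independence is known for other primitives, such as random reversible circuits (Brodsky and Hoory, 2008; Chen et al., 2024) and substitution-permutation networks (Liu et al., 2021, 2023). We know of no earlier bound on the mixing time or the spectral gap of the chains considered here, even for $t=2$.

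With richer operations, exact independence and shorter seeds are available. Examples are polynomial hashing, small-bias spaces (Naor and Naor, 1993), derandomized permutations (Kaplan et al., 2009), and linear-size circuits for constant $t$ (Brehm et al., 2026). We do not improve those seed lengths. Our contribution is a sharp account of what XOR and subtraction achieve on a single register.

**Ideas taken from elsewhere.** We expose one bit position at a time and show that the history of the previous position spans a suitable space. This follows the analysis of the upper triangular matrix walk by Peres and Sly (2013). Their spanning estimate uses linearity and the spectral gap of the East model. Our chain is nonlinear, and the estimate comes instead from Lemma 10, which is the main new step.

Obtaining small bias from random combinations of parity tests goes back to Naor and Naor (1993). Thorup (2018) showed that a random threshold after multiplicative hashing is such a test. Lemma 14 is an argument in the style of Luby and Rackoff (1988) and Naor and Reingold (1999).

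### 1.2. Applicability of our results

**Sketching without well-spreadness.** With $O(\log^2d)$ random bits, ChainHash preserves Hamming Distance, Inner Product, Jaccard Similarity and Cosine Similarity for any pair of $\psi$-sparse vectors, with constant probability. The sketch has length $O(\psi^2)$, as in BCS (Corollary 13). This answers the second open question of Pratap et al. (2020) using their own two operations.

**Permutations for MinHash.** Corollary 13 also shows that a chain can replace the random permutation in MinHash.

**Add-rotate-XOR ciphers.** Theorem 6(b) concerns a cipher on one word with independent uniform round keys. It does not cover key schedules, or designs that add two state words to each other.

## 2. Background

| Notations | |
|---|---|
| $x[j]$ | bit $j$ of the word $x$; bit $0$ is the least significant. |
| $\Pi_i$ | composition of the first $i$ rounds; $\Pi_0$ is the identity. |
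| $k$-block | a set of words of the form $\{c2^k,\dots,(c+1)2^k-1\}$. |
| $\psi$-sparse | having at most $\psi$ non-zero entries. |

Arithmetic on bits is in $\mathbb F_2$, and products of $\mathbb F_2$-valued functions are pointwise.

**BCS (Pratap et al., 2018).** Given a bucket map $\mathcal H$, the *parity sketch* of $\mathbf u\in\{0,1\}^d$ is $\mathbf u'[z]=\sum_{x:\mathcal H(x)=z}\mathbf u[x]\pmod 2$. BCS takes $\mathcal H$ fully random. If $\mathcal H$ is injective on the union of the supports of $\mathbf u$ and $\mathbf v$, then all four similarity measures are preserved exactly.

**MinHash (Broder et al., 1998).** Order the indices uniformly at random. Two nonempty sets then have the same first element with probability equal to their Jaccard Similarity.

**MaskHash (Pratap et al., 2020).** Take $d=2^n$, number the indices from $0$, and measure cyclic distance modulo $d$. MaskHash then concatenates the top bits of $R_{m_1,p_1}(x),\dots,R_{m_k,p_k}(x)$. PivotHash is the case in which all masks are zero.

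**Observation 7.** *PivotHash and MaskHash separate the indices $0$ and $1$ with probability at most $2k/d$.*

Indeed, the masked indices are adjacent, and only two pivots give them different top bits. So masks do not remove the well-spreadness assumption under concatenation. Since vectors with a single non-zero entry are well-spread, the example also shows that Theorem 3 of Pratap et al. (2020) needs the assumption on the *union* of the two supports. We do not use that theorem.

## 3. Detailed Results

### 3.1. ChainHash Details

**Step 1:** Sample the masks $m_1,\dots,m_r$ and the pivots $p_1,\dots,p_r$.

**Step 2:** Load the index $x$ into an $n$-bit register. For $i=1,\dots,r$, set $x\leftarrow((x\oplus m_i)-p_i)\bmod 2^n$.

**Step 3:** Output the top $s$ bits of the register.

**Observation 8.** *For $w\le n$, the value $\Pi_i(x)\bmod 2^w$ is obtained by running the chain on $w$-bit words, with $x$ and all masks and pivots reduced modulo $2^w$.*

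We first study how a round on $w$-bit words acts on the parities of a set.

**Definition 9.** *Let $S\subseteq W_w$ be nonempty and of even size. A block is* odd *if it contains an odd number of elements of $S$. The* height *$h(S)$ is the largest $k$ for which some $k$-block is odd. The round $R_{m,p}$* cuts *$S$ if $|\{x\in S:x\oplus m<p\}|$ is odd.*

We have $0\le h(S)\le w-1$. Every odd block with more than one word has an odd half, so odd $k$-blocks exist for all $0\le k\le h(S)$. The next lemma shows that the height drifts upwards, at a rate that does not depend on the size or shape of $S$.

**Lemma 10.** *Let $h=h(S)$ and apply a uniformly random round. Put $h'=w$ if the round cuts $S$, and $h'=h(R_{m,p}(S))$ otherwise. Then*

*(a) $\Pr[h'\ge h+a]\ge2^{-a}$ for $1\le a\le w-h$;*

*(b) $\Pr[h'\le h-a]\le2^{-a-1}$ for $a\ge1$.*

**Proof** We express the event $h'<k$ as a linear system in the bits of the mask.

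Let $T(y)$ be the parity of $|\{x\in S:x\oplus m<y\}|$. Since $|S|$ is even, the cyclic interval $[y,y')$ contains $T(y)+T(y')$ masked elements, modulo 2. Subtracting $p$ maps the intervals between consecutive words congruent to $p$ modulo $2^k$ onto the $k$-blocks. Also, the round cuts $S$ exactly when $T(p)=1$. Hence, for $0\le k\le w$,
$$h'<k\iff T(y)=0\ \text{ for all }y\equiv p\pmod{2^k}.$$

For a word $z$ and $0\le i<w$, let $\sigma_i(z)$ be the parity of the number of elements of $S$ in the $i$-block containing $z\oplus2^i$. These are the elements whose highest bit of disagreement with $z$ is bit $i$. We note three properties.

- $\sigma_i(z)$ depends only on the bits of $z$ in positions $i$ and above.
- $\sigma_i=0$ for $i>h$.
- $\sigma_i(z)+\sigma_i(z\oplus2^i)=1$ exactly when the $(i+1)$-block containing $z$ is odd.

An element $x$ counted by $\sigma_i(z)$ satisfies $x\oplus m<z\oplus m$ exactly when $z[i]+m[i]=1$. Therefore $T(z\oplus m)=\sum_{i\le h}(z[i]+m[i])\sigma_i(z)$. With $q=p\oplus m$ and $Z=\{z:z\equiv q\pmod{2^k}\}$, we obtain
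$$h'<k\iff\sum_{i=0}^{h}\big(z[i]+m[i]\big)\sigma_i(z)=0\ \text{ for all }z\in Z.\tag{1}$$
The words $q$ and $m$ are independent and uniform. For fixed $q$, (1) is a system of affine equations in the uniform bits $m[0],\dots,m[h]$. The column of $m[i]$ is $\sigma_i$ restricted to $Z$.

Fix an $(h+1)$-block $B$ that contains an odd $h$-block. Since $B$ is not odd, both its halves are odd, so $\sigma_h=1$ on $B$.

(a) Take $k=h+a$. The set $Z$ meets $B$ with probability $2^{h+1-k}=2^{1-a}$. In that case some equation of (1) involves $m[h]$, and this equation fails with probability $1/2$.

(b) Take $k=h-a+1$. We may assume $k\ge1$, since $h'\ge0$. Fix $q$, and note that $Z$ meets every $k$-block.

We claim that the $a$ columns $\sigma_k,\dots,\sigma_h$ are linearly independent. Consider a nonempty sum of them, with smallest index $i$. If $i=h$, the sum equals $1$ on $Z\cap B$. If $i<h$, choose $z\in Z$ in an odd $(i+1)$-block. Then $z\oplus2^i\in Z$, and the sum takes different values at $z$ and $z\oplus2^i$. This proves the claim.

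If the system has rank at least $a+1$, it holds with probability at most $2^{-a-1}$. Otherwise the columns $\sigma_k,\dots,\sigma_h$ span all the columns, and we show that there is no solution. If there were one, there would be one with any prescribed values of $m[0],\dots,m[k-1]$. Prescribe $m[i]=q[i]$ for $i<k$. The corresponding pivot $p=q\oplus m$ is divisible by $2^k$, so this round permutes the $k$-blocks. As $k\le h$, one of them is odd, and so $h'\ge k$. This contradicts (1). ∎

Say that $S$ *survives* $r$ rounds if, for every $1\le i\le r$, round $i$ does not cut $\Pi_{i-1}(S)$.

**Corollary 11.** *A nonempty set $S\subseteq W_w$ of even size survives $r\ge0$ rounds with probability at most $\theta^{w-1}\rho^r$.*

**Proof** Let $\xi$ be an integer random variable with
$$\Pr[\xi=0]=\tfrac14,\qquad\Pr[\xi=a]=2^{-a-1},\qquad\Pr[\xi=-a]=2^{-a-2}\qquad(a\ge1).$$
By Lemma 10, $h'$ stochastically dominates $\min(w,h+\xi)$. Also
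$$\mathbb E\,\theta^{-\xi}=\frac14+\frac12\sum_{a\ge1}\Big(\frac49\Big)^a+\frac14\sum_{a\ge1}\Big(\frac9{16}\Big)^a=\frac14+\frac25+\frac9{28}=\rho .$$
Let $V_i=\theta^{-h(\Pi_i(S))}$ if $S$ survives $i$ rounds, and $V_i=0$ otherwise. The function equal to $\theta^{-k}$ for $k<w$ and to $0$ for $k\ge w$ is non-increasing. So, given the first $i$ rounds, the expectation of $V_{i+1}$ is at most $\rho V_i$. Hence $\mathbb EV_r\le\rho^r$. On survival we have $V_r\ge\theta^{1-w}$, and Markov's inequality finishes the proof. ∎

### 3.2. From parities to independence

Fix a set $X\subseteq W_n$ of $t$ words. Define $y_j^i,c_j^i\in\mathbb F_2^X$ as follows: $y_j^i(x)=\Pi_i(x)[j]$, and $c_j^i(x)$ is the borrow into position $j$ during round $i$. That is, $c_j^i(x)=1$ exactly when
$$(\Pi_{i-1}(x)\oplus m_i)\bmod2^j<p_i\bmod2^j .$$
Put $e_j^i=m_i[j]+p_i[j]$, and identify bits with constant functions on $X$. Binary subtraction gives
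$$y_j^i=y_j^{i-1}+e_j^i+c_j^i,\tag{2}$$
and, for $j\ge1$,
$$c_j^i=(1+u)(v+c_{j-1}^i)+v\,c_{j-1}^i,\quad\text{where }u=y_{j-1}^{i-1}+m_i[j-1],\ \ v=p_i[j-1].\tag{3}$$

For $j\ge1$, let $D_j$ be the space of functions on $X$ that depend only on $x\bmod2^{j-1}$. Define
$$K_j=D_j+\operatorname{span}\{y_{j-1}^0\},\qquad L_j=\operatorname{span}\{1,y_{j-1}^0,\dots,y_{j-1}^{r-1}\},$$
and let $K_0=L_0$ be the space of constants. We have $c_{j-1}^i\in D_j$, so (2) gives $y_{j-1}^i\in y_{j-1}^0+D_j$. Thus the random space $L_j$ lies in the fixed space $K_j$.

Let $\mathcal F_j$ be the information consisting of all masks and pivots modulo $2^{j-1}$, together with $e_{j-1}^1,\dots,e_{j-1}^r$. Let $\mathcal F_0$ be trivial. By (2), $\mathcal F_j$ determines $y_k^i$ for all $k<j$ and all $i$. In particular, it determines $L_j$.

**Proposition 12.** *For $0\le j<n$, the following hold.*

*(a) Always $y_j^r\in y_j^0+y_{j-1}^0\,y_{j-1}^r+K_j$, where the product is omitted for $j=0$.*

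*(b) Given $\mathcal F_j$, the vector $y_j^r$ is uniform on a coset of $L_j$.*

*(c) $L_j=K_j$ for $j\le1$, and $\Pr[L_j\ne K_j]\le2^{t-1}\theta^{j-2}\rho^{r-1}$ for $j\ge2$.*

**Proof** For $j=0$, all claims follow from (2), since $c_0^i=0$. Let $j\ge1$.

(a) The space $D_j$ is closed under products, and $u\in y_{j-1}^0+D_j$ in (3). So, modulo $K_j$,
$$c_j^i\equiv y_{j-1}^0\,c_{j-1}^i\equiv y_{j-1}^0\,\big(y_{j-1}^i+y_{j-1}^{i-1}\big).$$
Substitute this in (2) and sum over $i$. The sum telescopes, and $(y_{j-1}^0)^2=y_{j-1}^0\in K_j$.

(b) Given $\mathcal F_j$, the $2r$ bits $p_i[j-1]$ and $e_j^i$ are independent and uniform, and $c_j^i$ depends only on $p_i[j-1]$. Flipping this bit also flips $m_i[j-1]$, so it flips both $u$ and $v$ in (3). This changes $c_j^i$ by $u+v=y_{j-1}^{i-1}+e_{j-1}^i$. By (2), $y_j^r$ therefore equals a fixed vector plus
$$\sum_{i=1}^r e_j^i+\sum_{i=1}^rp_i[j-1]\,\big(y_{j-1}^{i-1}+e_{j-1}^i\big).$$
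This is a uniform linear combination of vectors that span $L_j$.

(c) The space $D_1$ consists of the constants, so $L_1=K_1$. For $j\ge2$, let $Y\subseteq W_{j-1}$ be the set of residues of $X$, and identify $D_j$ with $\mathbb F_2^Y$. By (2), $L_j$ contains $1,c_{j-1}^1,\dots,c_{j-1}^{r-1}$, as well as $y_{j-1}^0$. If $L_j\ne K_j$, the former vectors do not span $\mathbb F_2^Y$. Then they all sum to zero over some nonempty $S\subseteq Y$. This says that $S$ has even size and survives $r-1$ rounds of the chain on $(j-1)$-bit words. There are fewer than $2^{t-1}$ nonempty subsets of $Y$ of even size. Corollary 11 and a union bound give the claim. ∎

**Proof of Theorem 5.** (a) Take uniform bits $\alpha_j$ and uniformly random functions $g_j:W_{j-1}\to\mathbb F_2$, all independent. Define a random map $U$ on $W_n$ by $U(x)[0]=x[0]+\alpha_0$ and, for $j\ge1$,
$$U(x)[j]=x[j]+x[j-1]\,U(x)[j-1]+\alpha_j\,x[j-1]+g_j(x\bmod2^{j-1}).\tag{4}$$
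Given the lower bits of $U$ on $X$, its bit $j$ on $X$ is uniform on the coset of $K_j$ prescribed by Proposition 12(a). By Proposition 12(a) and (b), the same holds for $\Pi_r$, given $\mathcal F_j$, whenever $L_j=K_j$.

Let $\delta_j$ be the total variation distance between the restrictions to $X$ of $\Pi_r\bmod2^j$ and $U\bmod2^j$. It follows that $\delta_0=0$ and $\delta_{j+1}\le\delta_j+\Pr[L_j\ne K_j]$. Hence
$$\delta_n\le2^{t-1}\rho^{r-1}\sum_{j=2}^{n-1}\theta^{j-2}\le2^{t+2}\theta^{n-2}\rho^{r-1}\le2^{t+2}\beta .$$

Taking $X=W_n$ shows that $\Pi_r$ converges in law to $U$. But $\Pi_r$ is a random walk on the finite group $G_n$, whose steps generate the group and include the identity. So $U$ is uniform on $G_n$.

(b) In the given representation, let $A$ be the average of all subtractions and $B$ the average of all XORs. Both are averages over subgroups, so they are orthogonal projections. So are $A'=A-P$ and $B'=B-P$. Put $Q=\mathbb E[R_{m,p}]-P=A'B'$. Part (a) with $t=2^n$ gives
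$$\|Q^r\|=\big\|\mathbb E[\Pi_r]-\mathbb E[U]\big\|\le2^{2^n+3}\theta^n\rho^r .$$
Letting $r\to\infty$ shows that $Q$ has spectral radius at most $\rho$. Now $\|Q\|^2$ is the spectral radius of $Q^*Q=B'A'B'$, which equals that of $A'B'B'=Q$. ∎

Formula (4) has the following consequence, which we use repeatedly.

> $(\ast)$ On words that are distinct modulo $2^k$, the bits of $U$ in positions $k+1,\dots,n-1$ are jointly uniform, and independent of the bits in positions $0,\dots,k$.

**Proof of Theorem 3.** The indices are distinct modulo $2^\ell$. By $(\ast)$, the top $s$ bits of $U$ form a fully random function on them. Theorem 5(a) now gives the independence bound.

For the bias, take $X=\{0,\dots,d-1\}$ and a nonempty set of output bits. Let $j\ge\ell+1$ be the highest bit position involved. Let $S\subseteq X\subseteq W_{j-1}$ be the set of indices whose bit $j$ is involved. Given $\mathcal F_j$, all lower positions are fixed. By Proposition 12(b), the XOR is then unbiased unless every vector of $L_j$ sums to zero over $S$. As in the proof of Proposition 12(c), this forces $S$ to have even size and to survive $r-1$ rounds on $(j-1)$-bit words. So the bias is at most $\theta^{j-2}\rho^{r-1}\le\beta$. ∎

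**Corollary 13.** *Let $\mathbf u,\mathbf v\in\{0,1\}^d$ be any non-zero $\psi$-sparse vectors, where $\psi\le d$. Let $0<\delta<1$ and $s=\lceil\log(4\psi^2/\delta)\rceil$.*

*(a) For $r=5n+24s$, the parity sketch under $\mathcal H_r$ preserves their Hamming Distance, Inner Product, Jaccard Similarity and Cosine Similarity with probability at least $1-\delta$. It uses $O(\log^2(d/\delta))$ random bits.*

*(b) For some $r=O(\psi+\log(d/\delta))$, MinHash with the indices ordered by $\Pi_r$ has collision probability within $\delta$ of their Jaccard Similarity.*

**Proof** The union $X$ of the supports has at most $2\psi$ indices, and so fewer than $2\psi^2$ pairs.

(a) For distinct indices $x,x'$, Theorem 3 gives
$$\Pr[\mathcal H_r(x)=\mathcal H_r(x')]=2^{-s}\sum_{z\in\mathbb F_2^s}\mathbb E(-1)^{\langle z,\mathcal H_r(x)\oplus\mathcal H_r(x')\rangle}\le2^{-s}+\beta\le2^{1-s}.$$
So $\mathcal H_r$ is injective on $X$ with probability at least $1-\delta$. The number of random bits is $2nr$.

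(b) Choose $r$ with $2^{2\psi+2}\beta\le\delta/2$. Then $\mathcal H_r$ on $X$ is within $\delta/2$ of a fully random function. The latter has a tie with probability at most $\delta/2$, and otherwise orders $X$ uniformly. Without ties, $\mathcal H_r$ and $\Pi_r$ induce the same order. ∎

### 3.3. Improving ChainHash to a random permutation

**Lemma 14.** *Let $\tau$ be left rotation by $b$ positions, where $1\le b<n/2$. If $U_1,U_2,U_3$ are independent and uniform in $G_n$, then $U_3\tau U_2\tau U_1$ is a $4t^22^{-b}$-almost $t$-wise independent permutation.*

**Proof** Fix $t$ distinct words, and consider any two of them. If they are congruent modulo $2^{n-b}$, so are their images under $U_1$, which must therefore differ in the top $b$ bits. Otherwise, by $(\ast)$, the top $b-1$ bits of their images agree with probability $2^{1-b}$. So after $\tau U_1$ the words are distinct modulo $2^b$, except with probability $\binom t22^{1-b}$.

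Condition on such an outcome. Since $n-b\ge b+1$, $(\ast)$ shows that $U_2$ makes the top $b$ bits of all the words jointly uniform. After $\tau$, these are the low $b$ bits.

The map $U_3$ permutes the residues modulo $2^b$, so the low $b$ bits remain jointly uniform. Its inputs are distinct modulo $2^{b-1}$, except with probability $\binom t22^{1-b}$. When they are, $(\ast)$ makes the remaining output bits uniform, given the inputs and the low output bits.

Finally, $t$ independent uniform words are within distance $\binom t22^{-n}$ of a uniform tuple of distinct words. The three errors sum to at most $4t^22^{-b}$. ∎

**Proof of Theorem 6.** (a) Replace the chains by $U_1,U_2,U_3$, one at a time. By Theorem 5(a), each replacement costs at most $2^{t+2}\beta\le2^{-b}$. Now apply Lemma 14 and use $3\le t^2$.

(b) Put $k=\lceil\lambda/b\rceil$. Then $\lambda\le kb<n/2$. The upper bound is immediate if $k=1$, and otherwise $kb<\lambda+b<2\lambda\le n/2$.

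Let $\Omega$ be the set of $t$-tuples of distinct words. Permutations of $W_n$ act unitarily on $\mathbb C^\Omega$. Let $P$ and $Q$ be as in the proof of Theorem 5(b), and let $J$ be the matrix with all entries $1/|\Omega|$.

The matrix $P\tau^kP\tau^kP$ is doubly stochastic. By Lemma 14 applied to $\tau^k$, each of its columns is within total variation distance $4t^22^{-\lambda}\le1/16$ of uniform. After subtracting $J$, its columns have $\ell_1$-norm at most $1/8$ and its rows have $\ell_1$-norm at most $2$. The Schur test gives
$$\|P\tau^kP\tau^kP-J\|\le\tfrac12.\tag{5}$$

One step acts on average as $M=\tau(P+Q)$. Let $f_0$ be a unit vector whose entries sum to zero. Put
$$f_i=M^if_0,\qquad\eta_i=\|f_i-Pf_i\|,\qquad K=2k+1,\qquad\eta=\sum_{i<K}\eta_i .$$
Since $PQ=QP=0$ and $\|Q\|^2\le\rho$, we have $\|f_{i+1}\|^2\le\|f_i\|^2-\eta_i^2/35$. By the Cauchy–Schwarz inequality,
$$\|f_K\|^2\le1-\frac{\eta^2}{35K}.$$

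On the other hand, $f_{i+1}$ is within $\eta_i$ of $\tau Pf_i$, and within $2\eta_i$ of $\tau f_i$. Use the first approximation for $i\in\{0,k,2k\}$ and the second for the other $i<K$. All these operators are contractions, so (5) gives
$$\|f_K\|\le\|\tau P\tau^kP\tau^kPf_0\|+2\eta\le\tfrac12+2\eta .$$
Whether $\eta\le1/5$ or $\eta>1/5$, we conclude that $\|f_K\|^2\le1-1/(875K)$. Hence
$$\|M^r-J\|\le\exp\Big(-\frac{\lfloor r/K\rfloor}{1750K}\Big).$$
For some $r=O(k^2(nt+\log(1/\varepsilon)))$, this is at most $\varepsilon2^{-nt}\le\varepsilon/|\Omega|$. The operator norm bounds every entry of $M^r-J$, which proves the claim. ∎

## 4. Lower Bounds

**Proof of Theorem 4.** We prove the three bounds in turn.

*Dependence on $t$.* There are $2^{2nr}$ choices of masks and pivots. A distribution within $1/4$ of uniform on $2^{ts}$ outcomes has at least $2^{ts-1}$ outcomes in its support. So $2nr\ge ts-1$.

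For the other two bounds, take $X=\{0,1\}$, and note that $n\ge3$. Let $\frac12+\gamma$ be the probability that $\Pi_r(0)$ and $\Pi_r(1)$ have the same top bit. Either hypothesis of the theorem gives $\gamma\le\varepsilon$. We use the following fact: after subtraction of a uniform pivot, two words at distance $\Delta$ lie in different $k$-blocks with probability at most $\Delta/2^k$.

*Dependence on $n$.* Let $h_i$ be the highest position at which $\Pi_i(0)$ and $\Pi_i(1)$ differ, so that $h_0=0$. After the next mask, the two words are at distance less than $2^{h_i+1}$. Hence $\Pr[h_{i+1}\ge h_i+a]\le2^{1-a}$ for $a\ge1$, and so $\mathbb Eh_r\le2r$. By Markov's inequality,
$$\tfrac14\le\tfrac12-\gamma=\Pr[h_r=n-1]\le\frac{2r}{n-1}.$$

*Dependence on $\varepsilon$.* Let $E$ be the event that $y_{n-2}^i$ is constant on $X$ for all $i\le r-1$. This event is determined by $\mathcal F_{n-1}$, and also by the first $r-1$ rounds. If $E$ fails, then $L_{n-1}=\mathbb F_2^X$. By Proposition 12(b), the top bits then agree with conditional probability exactly $1/2$.

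Suppose $E$ holds. For $i\le r-1$, (2) shows that $c_{n-2}^i$ is constant on $X$, and then (3) shows that $c_{n-1}^i$ is constant. So $y_{n-1}^{r-1}$ is constant, and the two words enter round $r$ in the same $(n-2)$-block. Their distance after masking is less than $2^{n-2}$. Their final top bits therefore agree with conditional probability at least $1/2$.

With probability $2^{1-r}$, the pivots $p_1,\dots,p_{r-1}$ are all even. The two words then differ only in bit $0$ until round $r$, so $E$ holds and their distance after masking is $1$. Their final top bits agree with conditional probability at least $1-2^{1-n}\ge3/4$. Altogether, $\varepsilon\ge\gamma\ge2^{-r-1}$. ∎

**Open Questions:** (i) Formula (4) shows that $|G_n|=2^{2^{n-1}+n-1}$. By counting and Theorem 5, the walk on the whole group has mixing time between $\Omega(2^n/n)$ and $O(2^n)$. What is its true order? (ii) Do $O(n+t+\log(1/\varepsilon))$ rounds suffice when every round is followed by a rotation? (iii) Does the walk with a rotation in every round have a spectral gap independent of $n$ on the full symmetric group?
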